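# Federated Mixtures under Covariate Shift: How Many Components Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular approach to personalized *Federated Learning* (FL) trains a few shared component models and lets each client average their predictions with its own weights. If all clients are mixtures of $M$ underlying distributions with a common input marginal, $M$ components reproduce every client's Bayes predictor. The common marginal is often treated as a technical assumption, and standard benchmarks violate it.

In this work, we determine the cost of removing it. We allow the marginals to differ by a factor $R$ and ask how many arbitrary components are needed to give every client excess log-loss at most $\varepsilon$. We characterize the logarithm of this number up to absolute constants, for all $M\ge2$, $R\in[1,\infty]$ and $\varepsilon\le10^{-4}$. Under unrestricted shift, the number is $(\log(1/\varepsilon))^{\Theta(M)}$. Under moderate shift, rejection sampling has the optimal exponent up to a constant. As $R\to1$, we find the exact numbers of components at which the order of the error changes. Exponentially many components are already necessary for one-dimensional Gaussian classes with Dirichlet label skew.

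## 1 Introduction

Marfoq et al. [1] model each client's data as a mixture of $M$ unknown distributions. Their algorithm, `FedEM`, learns shared components together with one weight vector per client. The weights do not depend on the input, which makes personalization cheap. This design is justified by [1, Proposition 2.1]: if the underlying distributions have the same input marginal, then $M$ components give every client its optimal predictor.

The authors observe that the general case calls for generative models. They also describe the common marginal as mainly technical [1, Remark 1], and apply `FedEM` to benchmarks where it fails. For example, partitioning a dataset by label makes each client a mixture of class-conditional distributions, whose input marginals differ.

One might hope to recover the guarantee by adding a few components and letting them differ from the true conditional distributions. The computation and communication of `FedEM` grow linearly with the number of components, so the question is how many must be added.

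**Previous work on combining predictors under shift.** Mansour et al. [2] and Hoffman et al. [3] showed that convex combinations of $M$ *given* source predictors can fail, and proposed distribution-weighted combinations instead. Cortes et al. [4] proved a related bound for static gating of generative experts. These results do not address freely chosen components. Indeed, in the examples of [2, 3], one suitably chosen predictor is perfect for every mixture.

In FL, `FedGMM` [5] obtains input-dependent weights by learning Gaussian input densities, and Salehi et al. [6] compare routing with a single adapted linear model. Guo et al. [7] give upper bounds on the loss incurred when each client selects one of a few shared models. To our knowledge, the number of unrestricted components needed under covariate shift has not been determined in any regime.

**Our contributions.** We first give a natural example that requires exponentially many components. We then prove matching bounds on the logarithm of the required number, uniformly in $M$, the shift and the accuracy. The matching lower bounds use only binary labels and hold even when all distributions are known. Thus the guarantee of [1] cannot be extended to general marginals with polynomially many components, whatever the architecture or training algorithm. On the positive side, for fixed $M$, a number of components polylogarithmic in $1/\varepsilon$ handles any shift.

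**Paper outline.** Section 2 formulates the problem and presents the example. Section 3 states the characterization and the bounds behind it. Section 4 concludes. All proofs are in the appendix.

## 2 Problem Formulation

Let $p_1,\dots,p_M$, with $M\ge2$, be densities on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite. A client is a vector $\pi$ in the probability simplex $\Delta^M\subset\mathbb R^M$, and its data have density $p_\pi=\sum_m\pi_mp_m$. A predictor $h$ maps each input to a distribution on $\mathcal Y$. Its excess log-loss at client $\pi$ is

$$\mathcal E_\pi(h)=\mathbb E_{x\sim p_\pi}\,\mathrm{KL}\big(p_\pi(\cdot|x)\,\|\,h(\cdot|x)\big).$$

As in [1], each client uses a convex combination $\sum_{j=1}^Nw_jh_j$ of shared components. We allow $N\ne M$ and place no restriction on the $h_j$.

Logarithms are natural unless indicated. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

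### 2.1 An Impossibility Result

Let $p_m$ have label $m$ and input $x\sim\mathcal N(m,1)$. Each client's Bayes predictor is then a multinomial logistic regression in one variable. We draw label proportions from a symmetric Dirichlet distribution, which approximates the CIFAR10 partition in [1].

**Proposition 2.1.** *For every $\alpha>0$ there is $c_\alpha>0$ such that, in this example, any $N\le e^{c_\alpha M}$ components satisfy*

$$\mathbb E_{\pi\sim\mathrm{Dir}(\alpha,\dots,\alpha)}\ \inf_{w\in\Delta^N}\mathcal E_\pi\Big(\sum_jw_jh_j\Big)\ge c_\alpha .$$

The proof is in App. A.

### 2.2 Learning under Bounded Shift

To interpolate between this example and the setting of [1], we measure the shift by a density ratio.

**Assumption 1.** *For all $x,m,m'$, we have $p_m(x)\le R\,p_{m'}(x)$.*

The case $R=1$ is [1, Assumption 2]. By convention, $R=\infty$ imposes no condition.

**Definition 1.** *$N^*=N^*(M,R,\varepsilon)$ is the least $N$ with the following property. For all $\mathcal X,\mathcal Y$ and all $p_1,\dots,p_M$ satisfying Assumption 1, there are $N$ components such that every client $\pi$ has a convex combination $h$ with $\mathcal E_\pi(h)\le\varepsilon$.*

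Equivalently, one party knows $\pi$ and sends one of $N$ messages, chosen at random. A second party knows $x$ and must sample approximately from $p_\pi(\cdot|x)$.

**Remark 1.** Our results concern the log-loss, which is the objective in [1]. They do not extend to classification accuracy. Put

$$a_m(x)=p_m(x)\big/\max_{m'}p_{m'}(x).\tag{1}$$

The $M$ components $a_m(x)p_m(y|x)+(1-a_m(x))/|\mathcal Y|$, averaged with weights $\pi$, rank the labels correctly, although their probabilities can be far from correct. Accuracy measurements may therefore miss the limitation studied here.

## 3 The Number of Components

### 3.1 Main Results

Write $\ell=\log(1/\varepsilon)$ and $D_t=\binom{M+t-1}{t}$. Let $k$ be the least positive integer with $(1-1/R)^k\le\varepsilon$, and let $k=\infty$ if $R=\infty$. Then

$$(R-1)\ell\le k\le R\ell+1.\tag{2}$$

**Theorem 3.1.** *For all $M\ge2$, $R\in[1,\infty]$ and $0<\varepsilon\le10^{-4}$,*

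$$\log N^*\asymp\begin{cases}k\log\dfrac{2M}{k},&k\le M,\\[3mm] M\log\Big(2+\dfrac{\min\{k,\ell\}}{M}+\min\Big\{\ell,\log\dfrac kM\Big\}\Big),&k>M.\end{cases}$$

*The lower bound holds with finite $\mathcal X$ and binary labels.*

Three special cases are listed below.

| Shift | Number of components |
|---|---|
| $2\le R\le M/\ell$ | $\big(2M/(R\ell)\big)^{\Theta(R\ell)}$ |
| $R\ge M$, with $\varepsilon$ fixed | $e^{\Theta(M)}$ |
| $R=\infty$ | $(\log(1/\varepsilon))^{\Theta(M)}$ |

Near the setting of [1], we can locate the thresholds exactly. Let $\varepsilon^*(N,M,R)=\inf\{\varepsilon:N^*(M,R,\varepsilon)\le N\}$.

**Theorem 3.2.** *Fix $M\ge2$, $t\ge1$ and $D_t\le N<D_{t+1}$. As $R\downarrow1$,*

$$\varepsilon^*(N,M,R)=\Theta\big((R-1)^{2t}\big),$$

*with constants depending only on $M$ and $t$.*

In particular, $M$ components leave an error of order $(R-1)^2$. Improving that order takes exactly $M(M+1)/2$ components. Both theorems follow from the next four propositions (App. D).

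### 3.2 Constructions

The Bayes predictor averages the $p_m(\cdot|x)$ with weights proportional to $\pi_ma_m(x)$. One can sample from these weights by drawing indices from $\pi$ and accepting $m$ with probability $a_m(x)$. This is rejection sampling [8], whose truncated version is studied in [9]. We use one component for each multiset of $t$ proposals.

**Proposition 3.3.** *Let $R<\infty$ and $\rho=1-1/R$. For every $t\ge1$, there are $D_t$ components that give every client excess log-loss at most $\min\{-\log(1-\rho^t),\,R^3\rho^{2t}\}$.*

This construction has unbounded size as $R\to\infty$. For strong shift, we sample only the light coordinates of $\pi$, using a Poisson race as in [10]. We round the heavy coordinates to within one percent and correct the rounding error by polynomial interpolation. The corrections are small enough to be written as convex combinations of valid predictors. The interpolation nodes come from the Fekete-point construction of norming sets; see [11].

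**Proposition 3.4.** *If $\varepsilon\le10^{-4}$ and $k>\max\{M,\ell\}$, then*

$$\log N^*\le CM\log\big(2+\ell/M+\min\{\ell,\log(k/M)\}\big).$$

The proofs are in App. B.

### 3.3 Lower Bounds

Our first two bounds count dimensions, so they apply even to signed weights. Part (a) uses the orthogonality idea of the pattern matrix method [12].

**Proposition 3.5.** *Let $t\ge1$ and $\theta\in[0,1/2]$, with $(1+\theta)/(1-\theta)\le R$. We use the convention $0^0=1$.*

*(a) If $t\le M$ and $\varepsilon\le10^{-4t}\theta^{2t-2}$, then $N^*\ge0.9\binom Mt$.*

*(b) If $N^*<D_t$, then $\theta^{t-1}\le10^{4t}D_t^2\,(\theta^{2t+1}+\sqrt\varepsilon)$.*

These bounds stop improving once $R\ge3$. To go further, we use the fact that components are bounded and weights are convex. We encode bits in $\pi$ and show that finite differences of the Bayes predictor are correlated with their parities. We then use a hypercontractive argument of the kind applied to XOR random access codes in [13]. Our decoder may also see prefixes of the encoded strings, as in the greater-than lower bound of [14].

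**Proposition 3.6.** *Let $c_1=(40e)^{-2}$, and let $t\le s$ and $B$ be positive integers. Then*

$$\log N^*\ge c_1sB-2t$$

*under either of the following conditions:*

*(a) $s2^B\le M$, $\ s\le(R-1)t$, and $t\le\ell/8$;*

*(b) $s=M-1$, $t$ is even, and $J=2^B$ satisfies $400^JM\le(R-1)t$ and $20^J(J+1)^t\sqrt\varepsilon\le40^{-t}$.*

In (a), the bits specify the support of $\pi$. In (b), they specify the orders of magnitude of its coordinates. The proofs are in App. C.

## 4 Conclusion

We determined how far the representation guarantee behind `FedEM` extends when input marginals differ. At fixed accuracy, bounded shift costs polynomially many components, with a degree that grows linearly in the density ratio. Unrestricted shift costs exponentially many. By contrast, $M$ conditional models always suffice if their weights may depend on the input.

Our constructions use the true distributions, and we have not studied how to learn them. The constants in the exponent of Theorem 3.1 also remain open.

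# Appendix

## A Proof of Proposition 2.1

Write $\pi_m=G_m/\Sigma$, where the $G_m$ are independent $\mathrm{Gamma}(\alpha,1)$ variables and $\Sigma=\sum_mG_m$. Let $\eta_1<\eta_2<\eta_3$ be their quartiles. The variables

$$\xi_m=\mathbb 1\{G_m>\eta_3\}-\mathbb 1\{\eta_1<G_m<\eta_2\}$$

are independent, centered and bounded by $1$. Put $I_m=[m-\frac12,m+\frac12)$ and $T_m(h)=\int_{I_m}h(m|x)\,dx\in[0,1]$. Let $\varphi$ be the standard normal density.

For $x\in I_m$, the Bayes predictor is

$$h^*_\pi(m|x)=\frac{G_m}{G_m+W},\qquad W=\sum_{m'\ne m}G_{m'}\frac{\varphi(x-m')}{\varphi(x-m)}.$$

Here $W$ is independent of $G_m$, $\mathbb EW\le3\alpha$, and $W\ge G_{m'}/e$ for a neighbor $m'$ of $m$. Hence $W\in[\eta_1/e,12\alpha]$ with probability at least $1/2$. By monotonicity in $G_m$,

$$\mathbb E[\xi_mh^*_\pi(m|x)]\ge\frac14\,\mathbb E\Big[\frac{\eta_3}{\eta_3+W}-\frac{\eta_2}{\eta_2+W}\Big]\ge c_0,$$

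where $c_0>0$ depends only on $\alpha$. Thus $\mathbb E[\xi_mT_m(h^*_\pi)]\ge c_0$.

If $\xi_m\ne0$, then $p_\pi(x)\ge\eta_1/(4\Sigma)$ on $I_m$. By Pinsker's inequality and Cauchy–Schwarz, every convex combination $h$ of the components satisfies

$$\sum_m\xi_mT_m(h^*_\pi)\le\max_j\sum_m\xi_mT_m(h_j)+\sqrt{2M\Sigma\,\mathcal E_\pi(h)/\eta_1}.$$

By Hoeffding's lemma, the maximum has expectation at most $\sqrt{2M\log N}$. Take the infimum over $h$, then take expectations, using Cauchy–Schwarz and $\mathbb E\Sigma=\alpha M$. This gives

$$c_0\le\sqrt{2\log N/M}+\sqrt{(2\alpha/\eta_1)\,\mathbb E\inf_h\mathcal E_\pi(h)}.$$

The claim follows with $c_\alpha=\frac{c_0^2}8\min\{1,\eta_1/\alpha\}$. ∎

## B Proofs of the Upper Bounds

### B.1 Additional Notations

Define $\Psi(u)=u\log(1+M/u)+M\log(1+u/M)$. This function is increasing and concave, with $\Psi(0)=0$. Hence multiplying its argument by a constant changes its value by at most a constant factor. Moreover,

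$$\Psi(u)\asymp u\log(2M/u)\ \ (u\le M),\qquad\Psi(u)\asymp M\log(2u/M)\ \ (u\ge M).$$

Standard binomial estimates give $\log D_t\asymp\log\binom{M+t}M\asymp\Psi(t)$ for integers $t\ge1$.

The vector $a$ in (1) lies in $[1/R,1]^M$ and has maximum $1$. Inputs at which all densities vanish can be ignored. A *gate* is a measurable map $F$ from such vectors to $\Delta^M$. It defines the predictor

$$h_F(\cdot|x)=\sum_mF_m(a(x))\,p_m(\cdot|x).$$

The Bayes predictor of client $\pi$ corresponds to $\gamma^\pi_m(a)=\pi_ma_m/\langle\pi,a\rangle$. Inequalities between gates are coordinatewise and hold for every $a$. The map $F\mapsto h_F$ is linear and preserves order, so

$$F\ge(1-\eta)\gamma^\pi\quad\Longrightarrow\quad\mathcal E_\pi(h_F)\le-\log(1-\eta).\tag{3}$$

### B.2 Proof of Proposition 3.3

Given a multiset of $t$ indices, inspect them in uniformly random order and accept $m$ with probability $a_m$. Return the first accepted index, or the last inspected index if none is accepted. The law of the output is a gate. There are $D_t$ such gates.

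Client $\pi$ weights each multiset by its probability under $t$ independent draws from $\pi$. With $\varrho=1-\langle\pi,a\rangle\le\rho$, the resulting gate is

$$F_m=(1-\varrho^t)\gamma^\pi_m+\varrho^{t-1}\pi_m(1-a_m).$$

The first bound follows from (3).

Since $\pi_m\le R\gamma^\pi_m$, we also have $|F_m-\gamma^\pi_m|\le R\rho^t\gamma^\pi_m$ and $F_m\ge\gamma^\pi_m/R$. Therefore

$$\mathrm{KL}(\gamma^\pi\|F)\le\sum_{m:\pi_m>0}\frac{(\gamma^\pi_m-F_m)^2}{F_m}\le R^3\rho^{2t}.$$

Data processing gives the second bound. ∎

### B.3 Supporting Lemmas

**Lemma B.1.** *Let $L\ge M$ be an integer. Suppose that $F(z,a)\in\mathbb C^M$ is holomorphic in $z\in\mathbb C^M$ for $\|z\|_\infty<2$, is real for real $z$, and has coordinates summing to $1$. Suppose also that $|F_m(z,a)|\le3F_m(0,a)$ for $\|z\|_\infty\le1$.*

*Then there is a set of at most $3L\binom{M+2L}M$ gates such that, for every real $z$ with $\|z\|_\infty\le1/48$, some convex combination of them is at least $(1-e^{-L})F(z,\cdot)$.*

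*Proof.* We first construct interpolation nodes. Choose a set $V$ of $\binom{M+2L}M\le8^L$ points in $[-1,1]^M$ that maximizes the absolute Vandermonde determinant for polynomials of total degree at most $2L$. The associated Lagrange polynomials are ratios of such determinants, so they are bounded by $1$ on the cube. Thus $\sup|P|\le8^L\max_V|P|$ whenever $\deg P\le2L$, where the supremum is over the cube.

For $\deg P\le t$ with $1\le t\le L$, applying this to $P^{\lceil L/t\rceil}$ gives $\sup|P|\le8^t\max_V|P|$. By Hahn–Banach, for each $u$ in the cube there are real numbers $\lambda_{t,v}$ such that

$$\sum_{v\in V}|\lambda_{t,v}|\le8^t,\qquad P(u)=\sum_{v\in V}\lambda_{t,v}P(v)\quad\text{whenever }\deg P\le t.\tag{4}$$

Now expand $F=F(0,\cdot)+\sum_{t\ge1}P_t$ into homogeneous polynomials in $z$. These have real coefficients and satisfy $\sum_mP_{t,m}=0$. Cauchy's estimate on complex lines gives $|P_{t,m}(v,a)|\le3F_m(0,a)$ for $v$ in the cube. Consequently,

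$$F(0,\cdot)\qquad\text{and}\qquad F(0,\cdot)\pm\tfrac13P_t(v,\cdot),\quad1\le t\le L,\ v\in V,$$

are gates. There are at most $3L|V|$ of them.

Given $z$, apply (4) with $u=48z$. Put weight $3\cdot48^{-t}|\lambda_{t,v}|$ on the gate indexed by $(t,v)$ whose sign is that of $\lambda_{t,v}$. These weights do not depend on $a$, and their sum is at most $3\sum_{t\ge1}6^{-t}<1$. Put the remaining weight on $F(0,\cdot)$.

This combination equals the Taylor polynomial of degree $L$ at $z$. Its coordinatewise error is at most $\frac3{47}48^{-L}F(0,\cdot)$, whereas $F(z,\cdot)\ge\frac{44}{47}F(0,\cdot)$. The claim follows. ∎

We apply this lemma to a race. Fix $n\ge M$ and $\pi$, and let $H=\{m:\pi_m\ge1/n\}$. This set is nonempty. Given nonnegative integers $\nu=(\nu_m)_{m\notin H}$, generate independently:

- for each $m\in H$, a Poisson process of type-$m$ points with rate $n\pi_m$ on $[0,\infty)$;
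- for each $m\notin H$, exactly $\nu_m$ type-$m$ points, uniformly distributed on $[0,1]$.

Accept each type-$m$ point with probability $a_m$. Let $F^{\pi,\nu}(a)$ be the law of the type of the first accepted point. We use this gate only when $R<\infty$ or $H=[M]$, so that $\Lambda=n\sum_{m\in H}\pi_ma_m$ is positive.

**Lemma B.2.** *Let $L=\max\{M,\lceil2\ell\rceil\}$. There is a set of $N$ gates, with*

$$\log N\le CM\log\big(2+\ell/M+\log(n/M)\big),$$

*whose convex hull contains a gate at least $(1-\varepsilon^2)F^{\pi,\nu}$ for every such pair $(\pi,\nu)$ with $\sum_m\nu_m\le3L$.*

*Proof.* Define

$$\psi(\tau)=\prod_{m\notin H}\big(1-a_m\min\{\tau,1\}\big)^{\nu_m},\qquad\phi_m(\tau)=\mathbb 1\{\tau<1\}\,\frac{\nu_ma_m\psi(\tau)}{1-a_m\tau}\quad(m\notin H).$$

These functions are nonnegative and nonincreasing. Integrating over the time of the first accepted point gives

$$F^{\pi,\nu}_m=\begin{cases}n\pi_ma_m\displaystyle\int_0^\infty e^{-\Lambda\tau}\psi(\tau)\,d\tau,&m\in H,\\[3mm]\displaystyle\int_0^\infty e^{-\Lambda\tau}\phi_m(\tau)\,d\tau,&m\notin H.\end{cases}\tag{5}$$

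Round each $\pi_m$ down to $\bar\pi_m$ in the grid $\mathcal G=\{0\}\cup\{1.01^j/n:j\ge0\}$. The support of $\bar\pi$ is $H$. For $m\in H$, we have $\pi_m=\bar\pi_m(1+z_m/2)$ with $0\le z_m\le0.02<1/48$.

Fix $(\bar\pi,\nu)$ and make this substitution in (5), including in $\Lambda$. The result $F(z,a)$ is holomorphic for $\|z\|_\infty<2$. Its coordinates sum to $1$ for real $z$, and hence for complex $z$.

For $\|z\|_\infty\le1$, we have $|1+z_m/2|\le3/2$ and $\operatorname{Re}\Lambda\ge\bar\Lambda/2$, where $\bar\Lambda$ is the value at $z=0$. Every nonnegative nonincreasing $\phi$ satisfies

$$\int_0^\infty e^{-\bar\Lambda\tau/2}\phi(\tau)\,d\tau=2\int_0^\infty e^{-\bar\Lambda\tau}\phi(2\tau)\,d\tau\le2\int_0^\infty e^{-\bar\Lambda\tau}\phi(\tau)\,d\tau.$$

Thus $|F_m(z,a)|\le3F_m(0,a)$. Lemma B.1 applies, and $e^{-L}\le\varepsilon^2$.

It remains to count. Since $\sum_m\bar\pi_m\le1$, the number of possible $\bar\pi$ is at most

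$$\sum_{g\in\mathcal G^M}e^{M(1-\sum_mg_m)}=\Big(e\sum_{g\in\mathcal G}e^{-Mg}\Big)^M\le\big(C\log(2n/M)\big)^M.$$

Each has at most $\binom{M+3L}M$ choices of $\nu$. Taking all the gates supplied by Lemma B.1 gives $\log N\le M\log(C\log(2n/M))+C\Psi(L)$, as required. ∎

### B.4 Proof of Proposition 3.4

We give two constructions and use the smaller one.

**Arbitrary shift.** Take $n=M/\varepsilon^2$ and $\pi'=(1-\varepsilon^2)\pi+\varepsilon^2\mathbf 1/M$. For $\pi'$, we have $H=[M]$, and the race gate equals $\gamma^{\pi'}$. Lemma B.2 gives a combination $h\ge(1-\varepsilon^2)p_{\pi'}(\cdot|x)$. By the chain rule for KL divergence,

$$\mathcal E_\pi(h)\le-\log(1-\varepsilon^2)+\mathrm{KL}(p_\pi\|p_{\pi'})\le-2\log(1-\varepsilon^2)\le\varepsilon.$$

Hence $\log N^*\le CM\log(2+\ell)$.

**Finite shift.** Take $n=4k$. By (2) and $k>\ell$, we have $R\ell\le2k$, so $n\langle\pi,a\rangle\ge n/R\ge2\ell$.

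Draw $\nu_m\sim\mathrm{Poisson}(n\pi_m)$ independently for $m\notin H$. This law does not depend on $a$. On $[0,1]$, every type now arrives as a Poisson process of rate $n\pi_m$. Let $E_m$ be the event that the first accepted point occurs by time $1$ and has type $m$. Then

$$\mathbb P(E_m)=\big(1-e^{-n\langle\pi,a\rangle}\big)\gamma^\pi_m\ge(1-\varepsilon^2)\gamma^\pi_m.$$

Condition on $E_m$ and on the time of that point. The other points form a Poisson process whose intensity is at most the original one. Since $\sum_{j\notin H}n\pi_j\le M$, the sum $\sum_j\nu_j$ is conditionally dominated by $1+\mathrm{Poisson}(M)$. It exceeds $3L$ with probability at most $e^{(e-1)M-3L}\le\varepsilon^2$. Therefore

$$\mathbb E_\nu\Big[F^{\pi,\nu}\,\mathbb 1\Big\{\sum_j\nu_j\le3L\Big\}\Big]\ge(1-\varepsilon^2)^2\gamma^\pi.$$

Replace each race gate by the combination from Lemma B.2, and assign the unused weight arbitrarily. The result is at least $(1-\varepsilon^2)^3\gamma^\pi$, so its excess log-loss is at most $\varepsilon$ by (3). Hence $\log N^*\le CM\log(2+\ell/M+\log(k/M))$. ∎

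## C Proofs of the Lower Bounds

### C.1 Supporting Lemmas

The first lemma turns an approximation problem for ratios into a binary classification instance.

**Lemma C.1.** *Let $\mu$ be the uniform distribution on a finite set $\mathcal X_0$. Let $a,b:\mathcal X_0\to\mathbb R^M$ satisfy $0\le b_m\le1\le a_m\le R$. Put*

$$Z=\max_m\mathbb E_\mu a_m,\qquad f_\pi=\frac{\langle\pi,b\rangle}{\langle\pi,a\rangle}.$$

*There are $N^*$ functions $g_j:\mathcal X_0\to[0,1]$ such that every $\pi$ has a convex combination $g_\pi$ with $\|g_\pi-f_\pi\|^2_{L^2(\mu)}\le Z\varepsilon$.*

*Proof.* On $\mathcal X_0$, set

$$p_m(x,1)=\frac{\mu(x)b_m(x)}{2Z},\qquad p_m(x,0)=\frac{\mu(x)(a_m(x)-b_m(x))}{2Z}.$$

Put the remaining mass on one additional input, with label $0$. That mass lies in $[\frac12,1-\frac1{2Z}]$, so the density ratio there is at most $2-1/Z\le Z\le R$. Thus Assumption 1 holds.

On $\mathcal X_0$, we have $p_\pi(1|x)=f_\pi(x)$ and $p_\pi(x)\ge\mu(x)/(2Z)$. Take $g_j=h_j(1|\cdot)$ from Definition 1 and apply Pinsker's inequality. ∎

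For the second lemma, let $\sigma\in\{\pm1\}^{s\times B}$ be uniform. A *query* $Q=(A,d)$ consists of a $t$-element set $A\subseteq[s]$ and positions $d\in[B]^A$. Write $\chi_Q=\prod_{i\in A}\sigma_{i,d_i}$.

A *decoder* is a family of functions $G_Q(\sigma)\in[-1,1]$ such that $G_Q$ depends only on the bits $\sigma_{i,j}$ with $i\in A$ and $j<d_i$. Its *score* is $X(\sigma)=\mathbb E_Q[\chi_QG_Q]$, where $Q$ is uniform.

**Lemma C.2.** *If $N$ decoders have scores satisfying $\mathbb E_\sigma\max_jX_j\ge40^{-t}$, then $\log N\ge c_1sB-2t$.*

*Proof.* Bonami's two-point inequality [15] states that $(\mathbb E|u+\xi v|^r)^{2/r}\le u^2+(r-1)v^2$ for real $u,v$, a uniform sign $\xi$ and $r\ge2$. With Minkowski's inequality, it gives

$$\|U+\xi V\|_r^2\le\|U\|_r^2+(r-1)\|V\|_r^2\tag{6}$$

whenever $(U,V)$ is independent of $\xi$.

Group the terms of a score according to their use of row $s$:

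$$X=Y_0+\sum_{j=1}^B\sigma_{s,j}Y_j.$$

Here $Y_0$ does not depend on row $s$, and $Y_j$ depends on that row only through its first $j-1$ bits. Applying (6) for $j=B,\dots,1$ gives

$$\|X\|_r^2\le\|Y_0\|_r^2+(r-1)\sum_{j=1}^B\|Y_j\|_r^2.$$

Each $Y_j$ has the same structure with respect to the remaining rows, so we can repeat this step. At the end, each of the $K=\binom stB^t$ queries contributes at most $(r-1)^t/K^2$. Thus

$$\|X\|_r^2\le\frac{(r-1)^t}K\le\Big(\frac{rt}{sB}\Big)^t.$$

Choose $r=2+(\log N)/t$, so that $N^{1/r}\le e^t$. Then

$$40^{-t}\le N^{1/r}\max_j\|X_j\|_r\le e^t\Big(\frac{2t+\log N}{sB}\Big)^{t/2}.$$

Rearranging proves the lemma. ∎

### C.2 Proof of Proposition 3.5

**Part (a).** Apply Lemma C.1 with $\mathcal X_0=\{0,1\}^M$, $b(x)=x$ and $a(x)=\mathbf 1+\theta x$. Then $Z\le2$.

For $\pi$ uniform on a $t$-element set $S$, we have $f_\pi(x)=\psi(\frac1t\sum_{m\in S}x_m)$, where $\psi(u)=u/(1+\theta u)$. Its only Fourier coefficient of degree $t$ is the one at $\chi_S=(-1)^{\sum_{m\in S}x_m}$. Up to sign, this coefficient is $2^{-t}$ times the $t$-th finite difference of $\psi$ with step $1/t$. By the mean value theorem for finite differences, its magnitude is, for some $u\in[0,1]$,

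$$(2t)^{-t}\,\frac{t!\,\theta^{t-1}}{(1+\theta u)^{t+1}}\ge13^{-t}\theta^{t-1}.$$

Let $W$ be the span of the degree-$t$ parts of the $g_j$. Projecting $g_\pi-f_\pi$ onto degree $t$ gives

$$\operatorname{dist}(\chi_S,W)^2\le2\varepsilon\cdot169^t/\theta^{2t-2}\le0.1.$$

The $\chi_S$ are orthonormal. Writing $\Pi_W$ for the orthogonal projection onto $W$, we obtain

$$N^*\ge\dim W\ge\sum_{|S|=t}\|\Pi_W\chi_S\|^2\ge0.9\binom Mt.$$

**Part (b).** Let $\mathcal P$ be the set of the $D_t$ clients $\beta/t$, where $\beta$ has nonnegative integer coordinates summing to $t$. For each such $\beta$, list the $t$ vectors

$$\big(e_m-(j/t)\mathbf 1\big)/\beta_m,\qquad m\in[M],\quad0\le j<\beta_m,$$

as $\lambda_0,\dots,\lambda_{t-1}$, starting with one that has $j=0$. For $\pi=\beta'/t\in\mathcal P$,

$$\prod_{i=0}^{t-1}\langle\pi,\lambda_i\rangle=\prod_m\prod_{j<\beta_m}\frac{\beta'_m-j}{t\beta_m}.\tag{7}$$

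This product vanishes unless $\beta'=\beta$, in which case it is at least $(et)^{-t}$.

For $\xi\in\{\pm1\}^{t-1}$, put $v=\frac12\sum_{i=1}^{t-1}\xi_i\lambda_i$. In each coordinate, the absolute values of the $\lambda_i$ sum to at most $2$, so $\|v\|_\infty\le1$.

Let $\mathcal Z$ be the set of the $2t+1$ real parts of the $(4t+1)$-th roots of unity. Every coefficient of a polynomial $P$ of degree at most $2t$ is bounded in magnitude by

$$3^{2t+1}\max_{\mathcal Z}|P|.\tag{8}$$

Indeed, discrete Fourier inversion bounds its Chebyshev coefficients by $2\max_{\mathcal Z}|P|$, and the $j$-th Chebyshev polynomial has coefficients bounded by $3^j$.

Apply Lemma C.1 to the inputs $(\beta,\xi,\zeta)$ with $\zeta\in\mathcal Z$, taking

$$b=\lambda_0,\qquad a=\frac{\mathbf 1+\theta\zeta v}{1-\theta}.$$

There are at most $4^tD_t$ inputs, and $Z\le3$. Hence $\|g_\pi-f_\pi\|_\infty\le\eta$, where $\eta=\sqrt{3\cdot4^tD_t\varepsilon}$.

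If $N^*<D_t$, there is a linear relation $\sum_{\pi\in\mathcal P}\alpha_\pi g_\pi=0$. Normalize it so that $\max_\pi|\alpha_\pi|=\alpha_{\beta/t}=1$ for some $\beta$, and fix this $\beta$. The function

$$\phi_\xi(\zeta)=\sum_{\pi\in\mathcal P}\alpha_\pi\frac{\langle\pi,\lambda_0\rangle}{1+\theta\zeta\langle\pi,v\rangle}$$

is then bounded by $2D_t\eta$ on $\mathcal Z$. On $[-1,1]$, it differs from its Taylor polynomial of degree $2t$ by at most $2D_t\theta^{2t+1}$. Applying (8) to the coefficient of $\zeta^{t-1}$ gives

$$\theta^{t-1}\Big|\sum_\pi\alpha_\pi\langle\pi,\lambda_0\rangle\langle\pi,v\rangle^{t-1}\Big|\le2\cdot3^{2t+1}D_t\,(\theta^{2t+1}+\eta).\tag{9}$$

Finally, we have the polarization identity

$$\mathbb E_\xi\Big[\langle\pi,v\rangle^{t-1}\prod_i\xi_i\Big]=\frac{(t-1)!}{2^{t-1}}\prod_{i=1}^{t-1}\langle\pi,\lambda_i\rangle.$$

Together with (7), it shows that for some $\xi$ the left side of (9) is at least $(\theta/2)^{t-1}(t-1)!\,(et)^{-t}\ge30^{-t}\theta^{t-1}$. Substituting the value of $\eta$ proves the claim. ∎

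### C.3 Proof of Proposition 3.6

In both parts, we associate a client $\pi(\sigma)$ with each $\sigma$ and apply Lemma C.1 with $b=\mathbf 1$. Thus

$$f_\pi=\frac1{\langle\pi,a\rangle}=\int_0^\infty e^{-z\langle\pi,a\rangle}\,dz.\tag{10}$$

We also associate a decoder with each function $g:\mathcal X_0\to[0,1]$, so that its score $X[g]$ is linear in $g$. By convexity,

$$\max_jX[g_j](\sigma)\ge X[g_{\pi(\sigma)}](\sigma).$$

By Lemma C.2, it suffices to show that the right side has expectation at least $40^{-t}$.

**Part (a).** Identify $s2^B$ of the indices with pairs $(i,u)\in[s]\times\{\pm1\}^B$. Let $\pi(\sigma)$ be uniform on the $s$ pairs $(i,\sigma_i)$, where $\sigma_i$ is row $i$.

An input is a pair $(Q,\xi)$, with $Q=(A,d)$ and $\xi\in\{\pm1\}^A$. Set

$$a_{(i,u)}=1+\frac st\,\mathbb 1\{i\in A,\ u_{d_i}\ne\xi_i\},$$

and set $a_m=1$ for the unused indices. Then $a_m\le R$ and $Z\le2$. Moreover,

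$$\langle\pi(\sigma),a\rangle=1+\tfrac1t\,\#\{i\in A:\sigma_{i,d_i}\ne\xi_i\}.$$

Use the decoder $G_Q=\mathbb E_\xi[g(Q,\xi)\prod_{i\in A}\xi_i]$. By (10), and by restricting the integral to $z\ge t$,

$$X[f_{\pi(\sigma)}](\sigma)=\int_0^\infty e^{-z}\Big(\frac{1-e^{-z/t}}2\Big)^tdz\ge9^{-t}.$$

Replacing $f_\pi$ by $g_\pi$ changes the score by at most

$$\|g_\pi-f_\pi\|_{L^1(\mu)}\le\sqrt{2\varepsilon}\le\sqrt2\,e^{-4t}\le\tfrac12\,9^{-t}.$$

The score is therefore at least $40^{-t}$.

**Part (b).** Read row $i$ as the binary expansion of $n_i\in\{0,\dots,J-1\}$, with the most significant digit first and $+1$ representing the digit $1$. Set $\pi_i(\sigma)=400^{-n_i}/M$ for $i<M$, and put the remaining mass on index $M$.

An input is a pair $(A,q)$, with $A\subseteq[s]$, $|A|=t$ and $q\in\{0,\dots,J\}^A$. Set

$$a_i=1+\frac Mt\,400^{q_i-1/2}\quad(i\in A),\qquad a_i=1\quad(i\notin A).$$

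Then $a_i\le R$ and $Z\le400^J$. Moreover,

$$\langle\pi(\sigma),a\rangle=1+\frac1t\sum_{i\in A}400^{q_i-n_i-1/2}.$$

Given a query $(A,d)$, the first $d_i-1$ bits of row $i$ determine a dyadic interval $[q_i^-,q_i^+)$ containing $n_i$. Its midpoint $q_i^0$ satisfies $q_i^0\le n_i$ exactly when $\sigma_{i,d_i}=1$. Define

$$\omega_i=\tfrac14\big(2\delta_{q_i^0}-\delta_{q_i^-}-\delta_{q_i^+}\big),\qquad G_Q=\int g(A,q)\prod_{i\in A}\omega_i(dq_i).$$

Each $\omega_i$ has total variation norm $1$, so this is a decoder. By (10) and independence of the pairs $(\sigma_i,d_i)$,

$$\mathbb E_\sigma X[f_{\pi(\sigma)}](\sigma)=\int_0^\infty e^{-z}\kappa(z)^t\,dz,$$

where

$$\kappa(z)=\mathbb E\Big[\sigma_{i,d_i}\int\exp\big(-\tfrac zt\,400^{q-n_i-1/2}\big)\,\omega_i(dq)\Big].$$

For $z\in[t,2t]$, the exponential lies in $[0.9,1]$ if $q\le n_i$, and in $[0,e^{-20}]$ if $q>n_i$. The quantity in brackets is thus at least $(0.8-e^{-20})/4$ when $\sigma_{i,d_i}=1$, and at least $(0.9-2e^{-20})/4$ otherwise. Hence $\kappa(z)\ge1/6$ on this interval.

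Since $t$ is even, $\kappa(z)^t\ge0$ for every $z$. It follows that

$$\mathbb E_\sigma X[f_{\pi(\sigma)}](\sigma)\ge(e^{-t}-e^{-2t})\,6^{-t}\ge20^{-t}.$$

For fixed $A$, the maximum of $|g_\pi-f_\pi|$ over $q$ is at most $(J+1)^t$ times its average. Replacing $f_\pi$ by $g_\pi$ therefore changes the score by at most $(J+1)^t\sqrt{Z\varepsilon}\le40^{-t}$. The expected score remains at least $20^{-t}-40^{-t}\ge40^{-t}$. ∎

## D Proofs of the Main Theorems

### D.1 Proof of Theorem 3.1

**Upper bound.** For finite $k$, Proposition 3.3 with $t=2k$ gives excess log-loss at most $-\log(1-\varepsilon^2)\le\varepsilon$. Thus $\log N^*\le C\Psi(k)$, which proves the bound when $k\le\max\{M,\ell\}$. Proposition 3.4 covers the remaining case.

**Lower bound, step 1.** We show that

$$\log N^*\ge c\,\Psi(\min\{k,\ell\}).\tag{11}$$

Take $\theta=\min\{\frac{R-1}{R+1},10^{-6}\}$. Let $t$ be the largest positive integer with $\theta^{4t}>\varepsilon$, or $t=1$ if there is none.

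We claim that $t\ge c\min\{k,\ell\}$. If $R=1$, then $t=k=1$. Otherwise, $t+1\ge\ell/(4\log(1/\theta))$. This gives $t\ge c\ell$ when $\theta=10^{-6}$. When $\theta<10^{-6}$, we have $\log(1/\theta)\le2\log\frac R{R-1}$, so $t+1\ge(k-1)/8$.

If $t\ge M$, then $D_t\le4^t$. The right side in Proposition 3.5(b) is at most $2(16\cdot10^4)^t\theta^{2t}<\theta^{t-1}$, so $N^*\ge D_t$.

If $t<M$, then Proposition 3.5(a) applies with $t'=\min\{t,\lfloor M/2\rfloor\}\ge t/2$, and gives $N^*\ge0.9\,(M/t')^{t'}$. In both cases, (11) follows.

**Step 2.** Put $k'=\min\{k,M\}$. We show that

$$\log N^*\ge c\,\Psi(k').\tag{12}$$

Let $C_1\ge4$ be a sufficiently large absolute constant. If $k'\le C_1\ell$, then (12) follows from (11).

Suppose instead that $k'>C_1\ell$. By (2),

$$k\ge4\ell\quad\Longrightarrow\quad R-1\ge k/(2\ell).\tag{13}$$

Choose

$$t=\lfloor\ell/8\rfloor,\qquad s=\lfloor k'/32\rfloor,\qquad B=\lfloor\log_2(M/s)\rfloor.$$

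Since $t\ge\ell/16$, we have $(R-1)t\ge k/32\ge s$. For large $C_1$, we also have $4t\le c_1s$. Proposition 3.6(a) gives $\log N^*\ge c_1sB/2$, which proves (12). This completes the case $k\le M$.

**Step 3.** Suppose that $k>M$. Together, (11) and (12) give

$$\log N^*\ge cM\log\big(2+\min\{k,\ell\}/M\big).\tag{14}$$

Put $u=\min\{\ell,\log(k/M)\}$. It remains to prove that $\log N^*\ge cM\log(2+u)$. This follows from (14) if $u$ is bounded by an absolute constant. It also follows if $\ell\ge M\sqrt u$, because $k/M\ge e^u\ge\sqrt u$.

We may therefore assume that $u$ is large and $\ell<M\sqrt u$. Let $J=2^B$ be the largest power of two not exceeding $\sqrt u$. Let $t$ be the largest even integer not exceeding $\ell/\sqrt u$. Since $u\le\ell$,

$$2\le\frac\ell{2\sqrt u}\le t\le M-1.$$

We check the two conditions of Proposition 3.6(b). First, $k\ge Me^u>\ell e^u/\sqrt u\ge4\ell$. By (13), for large $u$,

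$$(R-1)t\ge\frac{Me^u}{4\sqrt u}\ge400^JM.$$

Second, again for large $u$,

$$J\log20+t\log\big(40(J+1)\big)\le3\sqrt u+\frac{\ell\log(80\sqrt u)}{\sqrt u}\le\frac\ell2.$$

Proposition 3.6(b) now gives

$$\log N^*\ge(M-1)(c_1B-2)\ge cM\log(2+u).$$

Combining this with (14) proves the lower bound. All instances come from Lemma C.1, so they have finite input spaces and binary labels. ∎

### D.2 Proof of Theorem 3.2

Since $N\ge D_t$, Proposition 3.3 gives $\varepsilon^*\le R^3(R-1)^{2t}$.

Conversely, suppose that $N^*(M,R,\varepsilon)\le N<D_{t+1}$ and $R\le3$. Apply Proposition 3.5(b) with $t+1$ in place of $t$ and $\theta=(R-1)/(R+1)$. We obtain

$$\theta^t\le K\,(\theta^{2t+3}+\sqrt\varepsilon),$$

where $K$ depends only on $M$ and $t$. For $R$ close enough to $1$, this implies $\varepsilon\ge\theta^{2t}/(4K^2)$. Taking the infimum over $\varepsilon$ completes the proof. ∎
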